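# Strong Invariance Beyond the Clarke Tangent Cone: Topological Criteria and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz dynamics, Clarke tangent cones determine whether a set is strongly invariant. We ask which compact sets can be made strongly invariant when the feedback may be discontinuous and every Filippov solution must be safe. The systems are control affine, with locally Lipschitz data and polytopic input constraints. We prove that a finite-dimensional dynamic feedback without resets exists if and only if the safe open-loop inputs from each state form a cell-like set. For horn-shaped sets and one linear system, Lipschitz, static and dynamic feedbacks exist exactly when the cross-section is star-shaped, smoothly cellular and cell-like, respectively. Finally, for a fixed linear system in $\mathbb R^{14}$, the existence of a continuous, discontinuous or dynamic safe feedback is undecidable. This holds for controlled invariant intersections of three sets given by pairwise transversal, polynomial, strict control barrier functions. With two such functions, or with Lipschitz feedback, the problem is decidable.

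## I. Introduction

Controllers built from control barrier functions (CBFs) solve an optimization problem at each state, and with several constraints they need not be Lipschitz or even continuous. Usevitch, Garg and Panagou [1] therefore design a whole set of inputs at each state and require *all* resulting trajectories to be safe. They make this set Lipschitz in the state and apply the Clarke tangent cone criterion of [2]. For several constraints they work with strict CBFs whose boundaries are pairwise transversal.

This suggests asking when such a design exists at all, once the Lipschitz requirement is dropped. Is there still a tangent cone test, or any test? Controlled invariance is necessary, and for polynomial data it can be checked by algebraic methods (see, e.g., [3]). It supplies only one safe trajectory from each state, however.

Discontinuous feedback in Filippov's sense is known to inherit the topological obstructions to continuous stabilization [4], [5]. For safety, the closest results are those of Kvalheim and Koditschek [6] and de Sa and Ames [7]. They give Brockett-type necessary conditions for continuous feedback on sets of nonzero Euler characteristic. Separately, Aronszajn [8] showed that solution sets of continuous differential equations are $R_\delta$, that is, cell-like. Bader and Kryszewski [9] extended this to constrained inclusions on suitably regular sets. None of these works characterizes the existence of a safe feedback.

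The first contribution of this paper is such a characterization. For an arbitrary compact set, a safe dynamic feedback exists exactly when the sets of safe inputs are cell-like, and $n+1$ controller states suffice (Theorem 2). For static feedback we give an approximation criterion for all compact sets (Lemma 1) and a topological criterion for horns (Theorem 3). Every horn passes the Clarke tangent cone test.

The second contribution is that no algorithmic test exists, even for three polynomial barrier functions satisfying the strictness, compactness and transversality assumptions of [1] (Theorem 4). Undecidability in control often comes from simulating a computation in the dynamics [10]. Here the dynamics are linear and fixed, and the difficulty lies in the topology of the safe set near one point. The construction also shows that two statements in [1] need stronger hypotheses (Remark 2).

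## II. Notation

The norm $\|\cdot\|$ is Euclidean, $B(0,R)$ is the open ball, and $\Pi_R$ is the projection onto its closure. The distance to $S$ is $d_S$, and $T_S(x)$ is the Clarke tangent cone. The letter $C$ denotes positive constants.

A subset of $W$ is *contractible in $W$* if its inclusion is homotopic to a constant map. A nonempty compact subset of a convex set in a normed space is *cell-like* if it is contractible in each of its relative neighborhoods. A *smooth ball* in $\mathbb R^d$ is the image of $\bar B(0,1)\subset\mathbb R^d$ under a smooth embedding. A compact set $A\subset\mathbb R^d$ is *smoothly cellular* if each neighborhood of $A$ contains a smooth ball containing $A$.

The published results (F1)–(F8) that we use are stated in the Appendix.

## III. Problem Formulation

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,\tag{1}$$
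and a nonempty compact set $S\subset\mathbb R^n$.

**Assumption 1.** The maps $f,g$ are locally Lipschitz, and $\mathcal U$ is a nonempty compact convex polytope.

Only the dynamics near $S$ matter. In general arguments we therefore cut off $f,g$ away from $S$ and take them bounded and globally Lipschitz.

**Definition 1.** A *static feedback* is an upper semicontinuous map $K$ on $\mathbb R^n$ whose values are nonempty, compact, convex subsets of $\mathcal U$. It is *safe* if $S$ is strongly invariant, meaning that every solution of $\dot x\in f(x)+g(x)K(x)$ starting in $S$ remains in $S$.

These closed loops satisfy the Standing Hypotheses of [1]. Continuous single-valued feedbacks are included, without any uniqueness assumption.

**Definition 2.** A *dynamic feedback* is a static feedback for (1) augmented by
$$\dot w=v,\qquad w\in\mathbb R^\ell,\quad \|v\|_\infty\le1,\tag{2}$$
for some $\ell$. It is *safe* if every solution starting in $S\times\{0\}$ satisfies $x(t)\in S$ for all $t\ge0$.

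Controllers with resets, such as sample-and-hold, are not covered by this definition.

As in [1], a $C^1$ function $h$ is a *strict CBF* if $\min_{u\in\mathcal U}(L_fh+L_gh\,u)<0$ wherever $h=0$. Given $h_1,\dots,h_{N_h}$, put $S_i=\{h_i\le0\}$ and $S_I=\bigcap_iS_i$. The sets are *pairwise transversal* if, for $i\ne j$, the gradients $\nabla h_i,\nabla h_j$ never point in opposite directions on $\partial S_i\cap\partial S_j$. The optimization problem of [1] has the constraints
$$u\in\mathcal U,\qquad L_fh_i+L_gh_i\,u\le-\delta_ih_i,\tag{3}$$
where the $\delta_i$ are decision variables.

**Theorem 1** ([2], single-valued case). *A locally Lipschitz $k:\mathbb R^n\to\mathcal U$ is safe if and only if, for every $x\in S$,*
$$k(x)\in\mathcal R(x):=\{u\in\mathcal U: f(x)+g(x)u\in T_S(x)\}.$$

Our objective is to find what replaces this criterion for the feedbacks of Definitions 1 and 2.

## IV. Main Results

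### A. Invariance of a Compact Set

We first show that exact safety by discontinuous feedback is equivalent to approximate safety by regular feedback.

**Lemma 1.** *The following are equivalent.*

(a) *A safe static feedback exists.*

(b) *For every $\epsilon>0$ there is a locally Lipschitz $k:\mathbb R^n\to\mathcal U$ under which all solutions starting in $S$ satisfy $d_S<\epsilon$ on $[0,1]$.*

(c) *There is a measurable $k:\mathbb R^n\to\mathcal U$ under which all Filippov solutions starting in $S$ remain in $S$.*

*In (b), $k$ can be taken smooth.*

*Proof.* (a)⇒(b). A partition of unity gives smooth maps $k_j$ with $k_j(x)\in\operatorname{co}K(\bar B(x,1/j))$. Suppose that for infinitely many $j$ a solution under $k_j$ starts in $S$ and reaches distance $\epsilon$ by time 1. A subsequence converges uniformly. By (F1) the limit is a solution under $K$, and it leaves $S$, a contradiction.

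(b)⇒(c). Set $r_0=1$. Given $r_j$, take $k_j$ from (b) with $\epsilon=r_j$. By continuous dependence and compactness, there is $r_{j+1}\in(0,r_j/2)$ such that solutions under $k_j$ starting in $\{d_S\le r_{j+1}\}$ also satisfy $d_S<r_j$ on $[0,1]$. Let $k=k_j$ on the shell $\{r_{j+1}<d_S\le r_j\}$, and let $k$ be constant elsewhere.

A Filippov solution that leaves $S$ crosses some shell from $d_S=r_{j+1}$ to $d_S=r_j$ in time at most 1. Between its last visit to the inner level and its first visit to the outer level, it is a classical solution under $k_j$. This contradicts the choice of $r_{j+1}$.

(c)⇒(a). Let $K$ be the Filippov regularization of $k$. Since $f,g$ are continuous and $k$ is bounded, the regularization of $f+gk$ is $f+gK$. ∎

Let $\mathcal C$ be the set of measurable inputs $u:[0,1]\to\mathcal U$, with the norm $\max_t\|\int_0^tu\|$. It is compact and convex, and it carries the weak $L^2$ topology. The solution $\xi(t;x,u)$ of (1) is jointly continuous in $(t,x,u)$, because (1) is affine in $u$. Define
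$$e(x,u)=\max_{0\le t\le1}d_S(\xi(t;x,u)),\qquad \mathcal C_\epsilon(x)=\{u:e(x,u)<\epsilon\},$$
and let $\mathcal C_0(x)=\{u:e(x,u)=0\}$ be the set of *safe inputs*. The function $e$ is uniformly continuous on $S\times\mathcal C$. The sets $\mathcal C_\epsilon(x)$ form a neighborhood basis of $\mathcal C_0(x)$.

Controlled invariance says that every $\mathcal C_0(x)$ is nonempty. The next theorem identifies what more a feedback requires.

**Theorem 2.** *Under Assumption 1, the following are equivalent for a nonempty compact set $S$.*

(a) *A safe dynamic feedback exists.*

(b) *For every $\epsilon>0$ there is a continuous $\sigma:S\to\mathcal C$ with $e(x,\sigma(x))<\epsilon$ on $S$.*

(c) *The set $\mathcal C_0(x)$ is cell-like for every $x\in S$.*

(d) *The set $S\times\{0\}$ has a safe static feedback for (1)–(2) with $\ell=n+1$.*

*Proof.* Clearly (d) implies (a). Assume (a). The first step of Lemma 1, applied to (1)–(2), gives a smooth feedback whose solutions from $S\times\{0\}$ keep $d_S(x)<\epsilon$ on $[0,1]$. Let $\sigma(x)$ be the input $u$ applied along the solution from $(x,0)$. This proves (b).

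Next, (b) can be improved to
$$e(x,\omega(\cdot,x))<\epsilon\ \text{ on } S,\quad\text{for a Lipschitz map }\omega:[0,1]\times\mathbb R^n\to\mathcal U.\tag{4}$$
Indeed, extend inputs past time 1 by a fixed element of $\mathcal U$, and put $u^\tau(t)=\tau^{-1}\int_t^{t+\tau}u$. Then $u^\tau$ is within $C\tau$ of $u$ in $\mathcal C$, and $\sigma(x)^\tau(t)$ is continuous in $(t,x)$. For small $\tau$, approximate this function uniformly on $[0,1]\times S$ by a Lipschitz map, and project onto $\mathcal U$.

(b)⇒(c). Compactness of $\mathcal C$ gives $\mathcal C_0(x)\neq\emptyset$. Choose $\delta\in(0,\epsilon)$ so that the inequality in (4) holds on $\{d_S<\delta\}$. For $u\in\mathcal C_\delta(x)$ and $\tau\in[0,1]$, define
$$H_\tau(u)(t)=\begin{cases}u(t),&t\le\tau,\\ \omega\big(t-\tau,\xi(\tau;x,u)\big),&t>\tau.\end{cases}$$
This is a homotopy in $\mathcal C_\epsilon(x)$ from the constant map $H_0$ to the inclusion $H_1$.

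(c)⇒(b). We use the usual induction over skeleta for approximating cell-like-valued maps [11]. We claim that for each $\epsilon$ there is $\delta\in(0,\epsilon)$ such that $\mathcal C_\delta(x)$ is contractible in $\mathcal C_\epsilon(x)$ for all $x\in S$.

For a given $x_0$, (F3) yields $\delta_0$ with $\mathcal C_{2\delta_0}(x_0)$ contractible in $\mathcal C_{\epsilon/2}(x_0)$. For nearby $x$ we have $\mathcal C_{\delta_0}(x)\subset\mathcal C_{2\delta_0}(x_0)$ and $\mathcal C_{\epsilon/2}(x_0)\subset\mathcal C_\epsilon(x)$. The claim follows from compactness of $S$.

Now choose $\epsilon/2=\epsilon_n>\dots>\epsilon_0>0$ so that $\mathcal C_{2\epsilon_{j-1}}(x)$ is contractible in $\mathcal C_{\epsilon_j}(x)$ for all $x\in S$. Choose $\beta>0$ so that moving $x\in S$ by at most $2\beta$ changes $e$ by at most $\epsilon_0$. Triangulate $\mathbb R^n$ with mesh $\beta$, and keep the $n$-simplices meeting $S$ together with their faces. For each retained simplex $\Delta$, pick $x_\Delta\in S$ within $\beta$ of all its points.

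We map each $j$-simplex $\Delta$ into $\mathcal C_{\epsilon_j}(x_\Delta)$, by induction on $j$. For vertices this is possible because the sets are nonempty. For $j\ge1$, the boundary of $\Delta$ is already mapped into $\mathcal C_{2\epsilon_{j-1}}(x_\Delta)$, so the map extends over $\Delta$. The resulting $\sigma$ satisfies $e(x,\sigma(x))<\epsilon_n+\epsilon_0<\epsilon$ on $S$.

(b)⇒(d). Take $\omega$ from (4), and let $\Gamma(t,x)=\xi(t;x,\omega(\cdot,x))$. Choose $\delta>0$ with $\delta\|(1,x)\|\le\min\{1,\epsilon\}$ on $S$, and define
$$J(t,x)=\big(\Gamma(t,x),\ \delta t,\ \delta tx\big),\qquad (t,x)\in[0,1]\times S.$$
The map $J$ is Lipschitz, and $x\mapsto\Gamma(t,x)-x$ has Lipschitz constant at most $Ct$. Hence
$$\|x-x'\|\le\|\Gamma(t,x)-\Gamma(t,x')\|+Ct\|x-x'\|\le(1+C/\delta)\|J(t,x)-J(t,x')\|.$$
Also $\delta|t-t'|\le\|J(t,x)-J(t',x')\|$. So $J$ is injective with a Lipschitz inverse.

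The assignment $J(t,x)\mapsto(\omega(t,x),\delta,\delta x)$ is therefore Lipschitz. It extends to a Lipschitz feedback with values in $\mathcal U\times[-1,1]^{n+1}$. Its unique solution from $(x,0)$ is $J(\cdot,x)$, which stays within $2\epsilon$ of $S\times\{0\}$. Lemma 1 gives (d). ∎

### B. Invariance of Horns

To compare the classes of feedback, consider
$$\dot s=1-s,\qquad\dot y=u,\qquad y\in\mathbb R^d,\quad\|u\|_\infty\le1.\tag{5}$$
For $s\ne0$ write $\eta=y/s^2$, so that $u=2s(1-s)\eta+s^2\dot\eta$. The *horn* over a nonempty compact set $A\subset B(0,1)$ is
$$H_A=\{(s,s^2\eta):0\le s\le1,\ \eta\in A\}.$$

The next lemma steers solutions out of the tip. It is in the spirit of Pugh's construction of solution funnels [12].

**Lemma 2.** *Let $Q\subset\mathbb R^d$ be a smooth ball. There are a point $\eta_0\in\operatorname{int}Q$ and a smooth vector field $X$, pointing strictly inward on $\partial Q$, with the following properties. The map*
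$$k_Q(s,y)=s(1-s)\big(2\eta+X(\eta)\big),\qquad 0<s<1,$$
*satisfies $\|k_Q\|\le Cs$ and gives $\dot\eta=\frac{1-s}{s}X(\eta)$. Every solution under $k_Q$ that tends to the origin as $t\downarrow0$ has $\eta\equiv\eta_0$.*

*Proof.* By (F4), $Q=\Phi(\bar B(0,1))$ for a diffeomorphism $\Phi$ of $\mathbb R^d$ that is the identity outside a compact set. Put $\eta_0=\Phi(0)$ and $X(\Phi(\zeta))=-2D\Phi(\zeta)\zeta$. Then $2\eta+X(\eta)$ has compact support, which gives the bound.

Along a solution, $\zeta=\Phi^{-1}(\eta)$ satisfies $\dot\zeta=-2(\dot s/s)\zeta$, so $s^2\zeta$ is constant. Since $\zeta-\eta$ is bounded, $s^2\zeta=y+O(s^2)\to0$. Thus $\zeta\equiv0$. ∎

**Theorem 3.** *Consider (5) with $S=H_A$. For every $A$, the horn is controlled invariant and $\mathcal R$ has a continuous selection. Moreover:*

(i) *A locally Lipschitz safe feedback exists if and only if $A$ is star-shaped.*

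(ii) *A safe static feedback exists if and only if $A$ is smoothly cellular.*

(iii) *A safe dynamic feedback exists if and only if $A$ is cell-like.*

*Proof.* Let $k^0=2s(1-s)\Pi_1(\eta)$ for $0<s<1$, and $k^0=0$ otherwise. This map is continuous, and the curves $y=s^2\eta$ with fixed $\eta\in A$ are solutions. The first assertion follows from (F2).

(i) Suppose $A$ is star-shaped about $\eta_0$. Use $u=2s(1-s)\eta_0$ for $s\in[0,1]$, and $u=0$ otherwise. Then $y-s^2\eta_0$ is constant, so $\eta$ moves toward $\eta_0$ along a segment.

Conversely, take a locally Lipschitz safe feedback and fix $\lambda\in(0,1)$. Its flow carries the slice $s=\sqrt\lambda\rho$ of $H_A$ into the slice $s=\rho$ in time $O(\rho)$. Call this map of $y$-coordinates $\psi_\rho$. Then $\psi_\rho-\mathrm{id}$ has Lipschitz constant $O(\rho)$. So $\eta\mapsto\rho^{-2}\psi_\rho(\lambda\rho^2\eta)$ maps $A$ into $A$ and has the form $\lambda\eta+b_\rho+O(\rho)$, with $b_\rho$ bounded.

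Letting $\rho\to0$ along a subsequence, we obtain a homothety of ratio $\lambda$ that maps $A$ into itself. Its center $\eta_\lambda$ lies in $A$, and $\eta_\lambda+\lambda^j(A-\eta_\lambda)\subset A$ for all $j\ge0$. As $\lambda\to1$, the powers $\lambda^j$ become dense in $[0,1]$. Hence $A$ is star-shaped about any limit point of $\eta_\lambda$.

(ii) First let $Q\subset B(0,1)$ be a smooth ball. Take a smooth cutoff $\theta(s)\in[0,1]$, equal to 1 near 0 and vanishing unless $s$ is so small that $\|k_Q\|\le1$. Use $(1-\theta)k^0+\theta k_Q$ for $s>0$, and 0 otherwise. This feedback is continuous. Near $H_Q\setminus\{0\}$ it gives $\dot\eta=\theta\frac{1-s}{s}X(\eta)$, which preserves $Q$. Solutions from the tip enter $H_Q$ by Lemma 2. So the feedback is safe for $H_Q$.

If $A$ is smoothly cellular, there are such balls $Q\supset A$ with $H_Q$ arbitrarily close to $H_A$. Condition (b) of Lemma 1 passes from these sets to $H_A$.

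Conversely, suppose a safe static feedback exists, and let $W\supset A$ be open. Take a smooth feedback from Lemma 1(b). For $0\le\rho\le\frac12$, define
$$E_\rho(\eta)=\text{the }\eta\text{-coordinate at }s=\tfrac12\text{ of the solution from }(\rho,\rho^2\eta).\tag{6}$$
That slice is reached by time $\ln2<1$. For small $\epsilon$ we therefore have $E_\rho(A)\subset W$ for all $\rho$.

The map $E_{1/2}$ is the identity, each $E_\rho$ with $\rho>0$ is a diffeomorphism of $\mathbb R^d$, and $E_0$ is constant with value in $W$. Choose $\rho_0>0$ with $E_{\rho_0}(\bar B(0,1))\subset W$. Cut off the vector field generating $(E_\rho)_{\rho_0\le\rho\le1/2}$ outside a small neighborhood of the track of $A$. This gives a diffeomorphism $\Psi$, supported in $W$, that equals $E_{\rho_0}$ on $A$. Then $\Psi^{-1}E_{\rho_0}(\bar B(0,1))$ is a smooth ball in $W$ containing $A$.

(iii) Suppose a safe dynamic feedback exists. Define (6) for $\eta\in A$ using the inputs $\sigma$ of Theorem 2(b). For small $\epsilon$, this contracts $A$ in any given neighborhood.

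Conversely, let $A$ be cell-like, and let $W\subset B(0,1)$ be an open neighborhood of $A$ contained in $\{d_A<\epsilon\}$. Take $\chi:A\times[0,1]\to W$ with $\chi(\eta,0)=\eta$ and $\chi(\eta,1)=\eta_0$. By piecewise linear interpolation, we may assume that $\chi$ is $C$-Lipschitz in its second argument. Let $\theta$ be a continuous cutoff, equal to 1 near 0 and vanishing for $s\ge1/(8C)$.

From $(s_0,s_0^2\eta)\in H_A$ with $s_0>0$, follow the curve
$$y=s^2\chi\big(\eta,\ \theta(s_0)\min\{1,s/s_0-1\}\big).$$
From the tip, follow $y=s^2\eta_0$. The required input has norm at most $\frac12+4Cs_0\theta(s_0)\le1$, and the curves stay within $\epsilon$ of $H_A$.

The curves depend continuously on the initial point in the uniform norm. At the tip this holds because, for small $s_0$, they agree with $y=s^2\eta_0$ once $s\ge2s_0$. So the inputs depend continuously on the initial point in $\mathcal C$, and Theorem 2 applies. ∎

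**Example 1.** All the distinctions occur. If $A$ is a circle, no safe feedback exists. If $A$ is a Z-shaped planar arc, a static feedback exists but no Lipschitz one does. If $A$ is the Whitehead continuum in $\mathbb R^3$, which is cell-like but not cellular [13], a dynamic feedback exists but no static one does.

### C. Invariance of Multiple Sets

We now build a horn-like set from three barrier functions. The following lemma, proved in the Appendix, supplies its cross-section. Nabutovsky [14] used algebraic approximation in a similar way to transfer Novikov's theorem to hypersurfaces.

**Lemma 3.** *From a nonempty finite simplicial complex $L$ of dimension at most 5, one can compute a rational polynomial $p$ on $\mathbb R^{11}$ with these properties. It has degree $2\nu\ge2$, a positive definite leading form, and no critical value in $[-1,0]$. The set $A=\{p\le0\}$ is homotopy equivalent to $L$, and it is a smooth ball if $L$ is contractible.*

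Consider the system
$$\dot s=1-s,\qquad(\dot y,\dot z)=u,\qquad y\in\mathbb R^{11},\quad z\in\mathbb R^2,\quad\|u\|_\infty\le M.\tag{7}$$
Choose a rational $\kappa>0$ with $\kappa(p+1)<\frac14$ at all critical points of $p$. With $\eta=y/s^2$, set
$$r=p(\eta)+s^2,\qquad q=\kappa s^{4\nu}r,\qquad h_i=q+\|z\|^2+\langle c_i,z\rangle,\tag{8}$$
where $c_1=(1,0)$, $c_2=(0,1)$ and $c_3=(-1,-1)$.

The function $q$ is a polynomial in $(s,y)$, and $q(0,y)$ is $\kappa$ times the leading form of $p$. Weighted homogeneity gives
$$s\,\partial_sq+2\langle y,\nabla_yq\rangle=4\nu q+2\kappa s^{4\nu+2}.\tag{9}$$

The set $Z=\{(s,\eta):r\le0\}$ is compact, and $\max_i\langle c_i,z\rangle\ge\|z\|/3$. Hence $S_I$ meets $\{s=0\}$ only at the origin, and its other points satisfy
$$(s,\eta)\in Z,\qquad\|z\|\le-3q\le Cs^{4\nu}.\tag{10}$$

**Lemma 4.** *Each $S_i$ is compact. For $i\ne j$, the gradients $\nabla h_i,\nabla h_j$ are linearly independent where $h_i=h_j=0$. For all large $M$, each $h_i$ is a strict CBF for (7).*

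*Proof.* We have $q\ge\kappa s^{4\nu}(\min p+s^2)$. For bounded $s$, the leading form of $p$ dominates as $\|y\|\to\infty$. So $q\to\infty$ at infinity, and each $S_i$ is compact.

Suppose $h_i=h_j=0$ and $\alpha\nabla h_i+\alpha'\nabla h_j=0$ with $(\alpha,\alpha')\ne0$. The vector $c=\alpha c_i+\alpha'c_j$ is nonzero, and the $z$-component reads $2(\alpha+\alpha')z+c=0$. So we can normalize $\alpha+\alpha'=1$. Then $\nabla q=0$, $z=-c/2$, and
$$0=\alpha h_i+\alpha'h_j=q-\|c\|^2/4.$$
Thus $q>0$ at a critical point of $q$, contradicting (9).

For strictness, by compactness it suffices to show that $L_fh_i<0$ wherever $h_i=0$ and $L_gh_i=0$. At such a point, $\nabla_yq=0$, $z=-c_i/2$ and $q=\|c_i\|^2/4\ge\frac14$. By (9), $s\,\partial_sq>0$. So $s\ne0$, and $\eta$ is a critical point of $p$. If $0<s\le1$, then $q\le\kappa(p(\eta)+1)<\frac14$, which is impossible. Hence $s<0$ or $s>1$, and in both cases $L_fh_i=(1-s)\partial_sq<0$. ∎

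We next construct feedbacks. Call a continuous feedback *adapted* on an open set $I\subset\mathbb R\setminus\{0\}$ if there is a continuous $\beta:I\to[0,\infty)$ such that, near $S_I\cap\{s\in I\}$, the closed loop satisfies
$$\dot r<0\ \text{ if } r=0,\qquad\dot q\le-\beta(s)q\ \text{ if } r\le0,\qquad\dot z=-\beta(s)z.\tag{11}$$
This property is preserved by convex combinations whose weights depend continuously on $s$. Where $r\le0$, it gives
$$\dot h_i\le-\beta\big(q+2\|z\|^2+\langle c_i,z\rangle\big)\le-\beta h_i.$$
Consequently, every solution starting in $S_I\cap\{s\in I\}$ keeps $r\le0$, and stays in $S_I$, for a positive time.

**Lemma 5.** *One can compute an integer $M\ge1$ for which Lemma 4 holds and the following is true. There is a continuous feedback $k^0$ for (7) that is adapted on $\mathbb R\setminus\{0\}$ and has a solution from the origin that stays in $S_I$.*

*Proof.* If $r=0$ and $\nabla p(\eta)=0$, then $-s^2$ is a critical value of $p$. So $|s|>1$ and $s(1-s)<0$. By compactness, for large $\Lambda$,
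$$-\Lambda\|\nabla p\|^2+2s(1-s)<0\quad\text{on }\{r=0\}.$$
The left side is $\dot r$ when $\dot\eta=-\Lambda\nabla p$. Since $Z$ is compact, $\dot r\le-Cr$ on $Z$. Hence, for large $\lambda$,
$$\dot q=\kappa s^{4\nu}\Big(4\nu\frac{1-s}{s}\,r+\dot r\Big)\le-\frac{\lambda}{|s|}\,q\quad\text{on }Z\cap\{s\ne0\}.$$

By (10), we can choose $R$ with $\|\eta\|<R$ on $Z$ and $\lambda\|z\|<Rs^2$ on $S_I\setminus\{0\}$. Put $\bar\eta=\Pi_R(\eta)$ and
$$k^0=\Big(2s(1-s)\bar\eta-\Lambda s^2\nabla p(\bar\eta),\ -|s|\,\Pi_R(\lambda z/s^2)\Big),$$
with $k^0=0$ on $\{s=0\}$. This map is continuous. The projections are inactive near $S_I\setminus\{0\}$, so (11) holds with $\beta=\lambda/|s|$.

Take $M$ as in Lemma 4 and larger than $\max_{S_I}\|k^0\|_\infty$. Projecting $k^0$ onto $\mathcal U$ then does not change it near $S_I$. If $\eta_*$ minimizes $p$, then $p(\eta_*)<-1$, and $(s,s^2\eta_*,0)$ is the required solution.

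Each of $\kappa,\Lambda,\lambda,R,M$ is subject to a first-order condition and can be found by search, using (F5). ∎

**Theorem 4.** *Fix the system (7) with $M=1$. From a nonempty finite simplicial complex $L$ of dimension at most 5, one can compute rational polynomials $h_1,h_2,h_3$ such that:*

(i) *The $h_i$ are strict CBFs, and the $S_i$ are compact and pairwise transversal.*

(ii) *The set $S_I$ has nonempty interior and is controlled invariant. On $S_I$, the map $\mathcal R$ has a continuous selection and (3) is feasible.*

(iii) *If $L$ is contractible, $S_I$ has a continuous safe feedback.*

(iv) *If $L$ is not contractible, $S_I$ has no safe feedback, static or dynamic.*

*Consequently, among triples satisfying (i) and (ii), it is undecidable whether a safe feedback exists. This holds for continuous feedback, for measurable feedback with Filippov solutions, and for dynamic feedback.*

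*Proof.* Dividing $(y,z)$ by $M$ reduces the input bound to 1, so we may work with the $M$ of Lemma 5. Lemma 4 gives (i).

(ii) All $h_i$ are negative at $(s,s^2\eta_*,0)$ for $0<s\le1$, so the interior is nonempty. From every point of $S_I$, some solution under $k^0$ stays in $S_I$ for a positive time. By (F2), $S_I$ is controlled invariant and $k^0$ is a selection of $\mathcal R$. The input $k^0(x)$ also satisfies the constraints in (3) for which $h_i(x)=0$. The others hold for large $\delta_i$.

(iii) Now $A$ is a smooth ball. Apply Lemma 2 with $Q=A$. Under $\dot y=k_A$,
$$\dot r=\frac{1-s}{s}\big(\langle\nabla p,X\rangle+2s^2\big).$$
We have $\langle\nabla p,X\rangle<0$ on $\{p=0\}$. So for small $\delta\in(0,1)$, the bracket is negative on $\{r=0,\ 0\le s\le\delta\}$. By compactness, it is at most $-\lambda_1r$ on $Z\cap\{0\le s\le\delta\}$ for some $\lambda_1>0$. Therefore $\dot q\le-\lambda_1q/s$ on $Z\cap\{0<s\le\delta\}$. Put
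$$k^1=\big(k_A,\ -s\,\Pi_1(\lambda_1z/s^2)\big).$$
Then $\|k^1\|\le Cs$. After shrinking $\delta$, (10) shows that $k^1$ is adapted on $(0,\delta)$, and it takes values in $\mathcal U$ there.

Let $\theta$ be a cutoff equal to 1 near 0 and vanishing for $s\ge\delta/2$. Use $(1-\theta)k^0+\theta k^1$ for $s>0$, and $k^0$ otherwise. This feedback is continuous and adapted on $\mathbb R\setminus\{0\}$.

Consider any solution from the origin. While $\theta=1$, the norm $\|z\|$ is nonincreasing, so $z=0$. Lemma 2 gives $\eta\equiv\eta_0$, where $p(\eta_0)<0$. Hence $h_i=q<0$ for small $t>0$. Thus every solution from every point of $S_I$ stays in $S_I$ for a positive time. Since $S_I$ is closed, it is strongly invariant.

(iv) A safe static feedback is also a safe dynamic one, so suppose the latter exists. Let $A'=\{p\le-\frac14\}$. Since $p$ has no critical value in $[-1,0]$, the inclusion $A'\to A$ is a homotopy equivalence.

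For $\eta\in A'$ and $0\le\rho\le\frac12$, the point $(\rho,\rho^2\eta,0)$ lies in $S_I$. Define $E_\rho(\eta)$ as in (6), starting from this point and using the inputs $\sigma$ of Theorem 2(b). On $S_I\cap\{s=\frac12\}$ we have $\eta\in A'\subset\operatorname{int}A$. So for small $\epsilon$, the homotopy $E_\rho$ takes values in $A$. It joins the constant map $E_0$ to the inclusion $E_{1/2}$. Hence $A$ is contractible, and so is $L$.

The last assertion follows from (iii), (iv), Lemma 1 and (F6). ∎

The neighboring problems are decidable. The second part of the next proposition is the classical proximal aiming argument [2], included to show that three barrier functions is the threshold.

**Proposition 1.** *Let $f,g$ be polynomial and $S$ compact semialgebraic, with all data, including $\mathcal U$, given over $\mathbb Q$.*

(i) *The existence of a locally Lipschitz safe feedback is decidable.*

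(ii) *Suppose $S=S_1\cap S_2$, where $h_1,h_2$ are polynomial strict CBFs and $S_1,S_2$ are compact and transversal. Then a safe static or dynamic feedback exists if and only if $\mathcal R(x)\ne\emptyset$ on $S$. This condition is decidable.*

*Proof.* The map $\mathcal R$ has compact convex values and a graph defined by a first-order formula.

(i) A Lipschitz map $S\to\mathcal U$ extends to a Lipschitz map $\mathbb R^n\to\mathcal U$. By Theorem 1, the question is therefore whether $\mathcal R$ has a Lipschitz selection on $S$. By (F7), this holds exactly when there is $\lambda$ such that every restriction of $\mathcal R$ to at most $2^{m+1}$ points has a $\lambda$-Lipschitz selection. That is a first-order sentence, so (F5) applies.

(ii) By (F8), the Bouligand and Clarke cones of $S$ coincide, and the nearest point $\pi(x)$ is unique and continuous on some set $\{d_S<r_0\}$. Any safe feedback provides a safe trajectory from each point, which forces $\mathcal R(x)\ne\emptyset$.

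Conversely, let $K(x)=\arg\min_{u\in\mathcal U}\langle x-\pi(x),g(x)u\rangle$ on $\{d_S<r_0\}$, and $K=\mathcal U$ elsewhere. This is a static feedback. Comparison with an input in $\mathcal R(\pi(x))$ gives $\frac{d}{dt}d_S^2\le Cd_S^2$ along every solution near $S$. Gronwall's inequality shows that $K$ is safe. ∎

**Remark 1.** A Lipschitz set-valued feedback with compact convex values has a Lipschitz selection, its Steiner point. So the existence of a safe Lipschitz set-valued design, of the kind used in [1], is also decidable for such data.

**Remark 2.** In (8) we have $\nabla h_i(0)=(0,0,c_i)$. Thus $\bigcap_iT_{S_i}(0)$ is the subspace $\{z=0\}$, whereas (10) confines $T_{S_I}(0)$ to the $s$-axis. Pairwise transversality therefore does not give the tangent cone formula of [1, Lemma 7] for three sets. The feasible inputs at the origin also have empty interior, contrary to the second assertion of [1, Theorem 5]. By Theorem 4(iv), the invariance conclusion drawn there can fail for every feedback, even when (3) is feasible throughout $S_I$. Our examples do not contradict [1, Corollary 2], which assumes a nonempty interior.

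## V. Conclusion

Without Lipschitz regularity, the existence of a feedback making a compact set strongly invariant is a topological question. For dynamic feedback without resets, the answer is that the sets of safe inputs must be cell-like. Static feedback can require more, as horns show. Neither property can be decided for three pairwise transversal polynomial strict CBFs, although both can for two. We have not obtained a topological criterion for static feedback on general sets, and we do not know the least state dimension in which undecidability occurs.

## VI. Appendix

We use the following published results.

**(F1)** [15, §7] Let $K$ be a static feedback. A uniform limit of solutions of $\dot x\in f(x)+g(x)\operatorname{co}K(\bar B(x,1/j))$, as $j\to\infty$, solves $\dot x\in f(x)+g(x)K(x)$.

**(F2)** [16, Ch. 4 and 10] Let $V$ be a continuous vector field with a solution from each point of a compact set $S$ that stays in $S$ for a positive time. Then such solutions exist for all $t\ge0$, and $V(x)\in T_S(x)$ on $S$. The latter holds because $T_S(x)$ is the lower limit of the Bouligand cones at nearby points.

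**(F3)** [13] In an absolute neighborhood retract, such as a convex subset of a normed space, each neighborhood of a cell-like set contains a smaller neighborhood that is contractible in it.

**(F4)** Every orientation-preserving smooth embedding of $\bar B(0,1)$ in $\mathbb R^d$ extends to a compactly supported diffeomorphism [17]. A compact contractible smooth manifold of dimension at least 6 with simply connected boundary is diffeomorphic to a ball (Smale; see [18, §9]).

**(F5)** [19] The first-order theory of the real field is decidable. A $C^1$ semialgebraic function has finitely many critical values.

**(F6)** (Novikov; see [20, Appendix]) No algorithm decides whether a finite simplicial complex of dimension at most 5 is contractible.

**(F7)** (Fefferman–Shvartsman [21]) Let a map assign nonempty compact convex subsets of $\mathbb R^m$ to the points of a metric space. If each restriction to at most $2^{m+1}$ points has a $\lambda$-Lipschitz selection, then the map has a Lipschitz selection.

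**(F8)** [22, §4] A transversal intersection of two compact domains with smooth boundary has positive reach. Near a compact set of positive reach, the nearest point map is single-valued and continuous, and $d_S^2$ is $C^1$ with gradient $2(x-\pi(x))$. Its Bouligand and Clarke cones coincide.

*Proof of Lemma 3.* Embed $L$ linearly in $\mathbb R^{11}$ by placing its vertices at integer points of the moment curve. Let $\varphi=\prod_\Delta d_\Delta^2$, the product being over the simplices of $L$. This function is semialgebraic, has a locally Lipschitz gradient, tends to infinity at infinity, and vanishes exactly on $L$. Using (F5), compute a rational $a>0$ below all its positive critical values, and put $N=\{\varphi\le a\}$.

The normalized gradient flow identifies $N\setminus L$ with $\partial N\times(0,a]$. It also deforms $N$, fixing $L$, into any given neighborhood of $L$. Since $L$ is a polyhedron, $N$ deformation retracts onto $L$.

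Suppose $L$ is contractible. It has codimension at least 6, so paths and discs in $\operatorname{int}N$ can be moved off $L$ by general position. Hence $\operatorname{int}N\setminus L$ is connected and simply connected, and so is $\partial N$.

Now search for a rational polynomial $p$ of degree at least 2, with positive definite leading form, such that 0 is a regular value of
$$\varphi_t=(1-t)(\varphi-a)+tp\qquad\text{for all }t\in[0,1].$$
Each candidate can be tested by (F5).

The search terminates. To see this, take an integer $R$ with $\varphi-a\ge1$ outside $B(0,R/2)$. Take a rational polynomial $p_0$ that is $C^1$-close to $\varphi-a$ on $\bar B(0,2R)$. For large $\nu$, the polynomial $p_0+(\|\eta\|/R)^{2\nu}$ is positive outside $B(0,R/2)$ and $C^1$-close to $\varphi-a$ on $\bar B(0,R/2)$. It therefore passes the test.

For any $p$ that passes, the sets $\{\varphi_t\le0\}$ lie in a common compact set. The field $-(\partial_t\varphi_t)\nabla\varphi_t/\|\nabla\varphi_t\|^2$, cut off away from $\{\varphi_t=0\}$, gives an isotopy from $N$ to $A=\{p\le0\}$. Thus $A$ is a compact smooth manifold homeomorphic to $N$, and it is homotopy equivalent to $L$. If $L$ is contractible, $A$ is a smooth ball by (F4).

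Finally, multiply $p$ by an integer large enough that no critical value lies in $[-1,0]$. ∎
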